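\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\area}{ar}

\begin{document}

\title[]{On the sharp asymptotic cost of fair exchange by bilateral barter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We study the least $L^2$ transportation cost $B_k$ at which a fair exchange of divisible goods can be carried out in $k$ rounds, if in each round every two participants must give each other equal values. Let the participants be uniformly distributed in a convex body in $\R^d$, $d\ge2$, and let $A$ be the least area spanned by the net flow of goods. For every $k\ge 3$ we prove that $B_k^2\sim 4k\tan(\pi/k)\,A$ whenever the squared cost of direct delivery is $o(A)$. No regularity of the exchange is assumed. For an unlimited number of rounds the constant is $4\pi$. For unlimited rounds we also find the exact limiting cost of exchanges that consist of a small symmetric random displacement and a drift, where delivery and area both contribute. In the plane this limit is the mean of a squared Heisenberg distance. The proofs use a construction for doubling measures on compact metric spaces. It shows that on such spaces three rounds are optimal up to a constant factor, which is false for two rounds.

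\vskip .2in

\section{Introduction}

Many models of trade lead to optimal transportation problems with additional linear constraints. In the Kantorovich problem one minimizes the integral of a cost function over the set $\Pi(\mu,\nu)$ of measures with marginals $\mu$ and $\nu$ (see \cite{BK}, \cite{V}). Kolesnikov and Popova \cite{KP} introduced a problem of this type for a market without money. There $X$ is a space of participants, $S$ is a space of goods, and an exchange is a measure on $X\times X\times S$ recording the value of the good $s$ sent from $x$ to $y$. It is fair if every participant receives as much value as he sends. Existence and duality theorems for fair exchanges of maximal volume are proved in \cite{KP}.

Fairness is a multilateral condition: $x$ may supply $y$ and be repaid by a third party. In the explicit example of \cite{KP} more is true, since the participants simply barter in pairs. In general, barter in pairs requires goods to pass through intermediaries. In this work we ask what these detours cost.

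Let $(X,\rho)$ be a compact metric space. We normalize the total value of goods to be one and denote by $\gamma$ the projection of an exchange on $X\times X$. Fairness means that $\gamma\in\Pi(\mu,\mu)$ for some $\mu$. Goods which must end up with their initial owners correspond to mass on the diagonal. A measure $\beta$ on $X\times X$ is called symmetric if it equals its image $\beta^T$ under $(x,y)\mapsto(y,x)$. Thus a symmetric exchange is one in which any two groups of participants give each other equal values.

A {\it scheme of $k$ rounds} for $\gamma$ is a random sequence $x_0,\dots,x_k$ in $X$ such that $(x_0,x_k)$ has distribution $\gamma$ and every pair $(x_{i-1},x_i)$ has a symmetric distribution. The points $x_i$ are the successive owners of a randomly chosen unit of value. Set
$$
B_k(\gamma)=\inf\sum_{i=1}^k\bigl\|\rho(x_{i-1},x_i)\bigr\|_2,\qquad B(\gamma)=\inf_k B_k(\gamma),\qquad
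W(\gamma)=\Bigl(\int\rho^2\,d\gamma\Bigr)^{1/2},
$$
where the first infimum is over all schemes of $k$ rounds. The number $W(\gamma)$ is the cost of direct delivery. Clearly $W\le B\le B_{k+1}\le B_k$. The length $\ell=\sum_i\rho(x_{i-1},x_i)$ of a scheme has $L^2$ norm not exceeding the cost of the scheme.

Let us fix some notation. The open ball is denoted by $U(x,r)$. We write $\beta\equiv\beta'$ if $\beta-\beta'$ is symmetric. The letter $C$ stands for constants that may change from line to line. We use the gluing lemma (see \cite{BK}) to realize random elements with a common component on one probability space. In particular, it allows us to attach the name of the good to any scheme, so the space $S$ will not appear again.

Our main results concern the normalized Lebesgue measure $\mu$ on a convex body $X\subset\R^d$, $d\ge2$. The segments $[x,y]$ weighted by $\gamma$ form a closed current, the net flow of goods. Let $A(\gamma)$ be the least area spanned by it. In Section 3 we prove that for all $\gamma\in\Pi(\mu,\mu)$, $k\ge3$ and $\delta>0$
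$$
\sqrt{\kappa_kA(\gamma)}-7W(\gamma)\le B_k(\gamma)\le(1+\delta)\sqrt{\kappa_kA(\gamma)}+C(X,k,\delta)W(\gamma),
$$
where $\kappa_k=4k\tan(\pi/k)$. The same holds for $B$ with $4\pi$ in place of $\kappa_k$. This determines the cost to leading order when $W^2=o(A)$. In Section 4 we find the exact limit of $B^2/\varepsilon$ for a symmetric random displacement of size $\sqrt\varepsilon$ combined with a drift of size $\varepsilon$. Here $W^2$ and $A$ are in general of the same order. Both results rest on Section 2, where an approximate solution is turned into an exact scheme without adding rounds. That section only requires $\mu$ to be doubling, and it also gives the inequality $B_3\le CB$.

The execution of multilateral trades by balanced bilateral ones goes back to Ostroy and Starr \cite{OS}, who did not consider transportation costs. Ryzhikov \cite{R} showed that every measure preserving automorphism is a product of three involutions; the inequality $B_3\le CB$ is a quantitative counterpart of this fact for plans. The closest metric results are those of Shnirelman \cite{Sh} and Zizza \cite{Z}. In a more restrictive model, where only adjacent cubes of a grid are swapped, they bound the cost of a permutation by a power of $W$ (in \cite{Z} the exponent is $2/7$ for $d=2$ and $1/(d+1)$ for $d\ge3$). For incompressible flows, which need not be bilateral, Schiffer and Zizza \cite{SZ} proved a bound linear in $W$ in the cube for $d\ge3$. The net flow as a homological obstruction to local swaps appears in \cite{FH}. We use Whitney's forms \cite{Wh}, Young's point removal argument \cite{Y} and the action integral familiar from Gaveau's work \cite{G}. The swaps in Section 4, which produce closed loops inside a cube and a current along its boundary, are modelled on the lattice dynamics of \cite{RLBL}.

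\section{Construction of schemes for doubling measures}

In this section $\mu$ is a probability measure on a compact metric space $X$ such that $0<\mu(U(x,2r))\le D\mu(U(x,r))$ for all $x$ and $r>0$.

Let $\mathcal L$ be the class of Lipschitz functions on $X$. If $X\subset\R^d$, we take instead the restrictions of smooth functions; the proofs are the same. Consider linear combinations $a$ of the functions
$$
(f\wedge g)(x,y)=f(x)g(y)-g(x)f(y),\qquad f,g\in\mathcal L,
$$
and write $\hat a(x,y,z)=a(x,y)+a(y,z)+a(z,x)$ and $\Delta(x,y,z)=\diam\{x,y,z\}$. Note that
\begin{equation}\label{hat}
\widehat{f\wedge g}=(f(y)-f(x))(g(z)-g(x))-(g(y)-g(x))(f(z)-f(x)),
\end{equation}
so $\hat a=O(\Delta^2)$. For a finite measure $\beta$ on $X\times X$ set
$$
N(\beta)=\sup\Bigl\{\int a\,d\beta:\ |\hat a|\le\Delta^2\Bigr\}.
$$
This quantity does not change when a symmetric measure is added to $\beta$.

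For a finite nonnegative measure $\Lambda$ on sequences $(z_0,\dots,z_k)$ let $\Lambda_i$ be the distribution of $(z_{i-1},z_i)$, and let $\CC(\Lambda)=\sum_i\int\rho^2\,d\Lambda_i$. A sequence with $z_k=z_0$ is called a $k$-loop. A measure $\Lambda$ on $k$-loops is {\it admissible} for $\mu$ if $\Lambda_i$ is symmetric for all $i\ne2$ and the distribution of $z_0$ does not exceed $\mu/2$. In this case all vertices $z_i$ have the same distribution. A $3$-loop is called a triangle and is written by listing its three vertices. For a measure $\Theta$ on triangles we put $\partial\Theta=\Theta_1+\Theta_2+\Theta_3$, and we call the sum of the distributions of the three vertices the {\it load} of $\Theta$.

First we associate a local scale with an arbitrary measure, by an argument of Calder\'on--Zygmund type.

\begin{lemma}\label{scale}
Let $n$ be a nonzero finite nonnegative measure on $X$. The following holds with $C=C(D)$.

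{\rm(i)} There is a $1$-Lipschitz function $R>0$ such that
$$
n(U(x,R(x)))\le R(x)^2\mu(U(x,R(x)))\ \text{ for all }x,\qquad\int R^2\,d\mu\le Cn(X).
$$

{\rm(ii)} Let $r=R/10$. There are a finite set $V\subset X$ and nonnegative functions $\varphi_u\in\mathcal L$, $u\in V$, with sum $1$, such that $\varphi_u=0$ outside $U(u,2r_u)$, where $r_u=r(u)$, and
\begin{equation}\label{lip}
\sum_u|\varphi_u(x)-\varphi_u(y)|\le C\rho(x,y)/r(x).
\end{equation}
The numbers $m_u=\int\varphi_u\,d\mu$ are positive, and
\begin{equation}\label{light}
n(U(u,3r_u))\le Cr_u^2m_u,\qquad\sum_ur_u^2m_u\le Cn(X).
\end{equation}
\end{lemma}

\begin{proof}
Call a ball $U(z,t)$ heavy if $n(U(z,t))>t^2\mu(U(z,t))$. The radii of heavy balls are bounded. Let $R(x)$ be the supremum of $n(X)^{1/2}$ and of the numbers $2t-\rho(x,z)$ over all heavy balls. This function is $1$-Lipschitz. The ball $U(x,R(x))$ is not heavy, since otherwise $R(x)\ge2R(x)$. By the basic covering theorem \cite[Theorem 1.2]{H} there are disjoint heavy balls $U(z_j,t_j)$ such that every heavy ball $U(z,t)$ meets one of them with $t_j\ge t/2$. Hence
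$$
R^2\le n(X)+\sum_j16t_j^2\,1_{U(z_j,7t_j)},
$$
and $\int R^2d\mu\le(1+16D^3)n(X)$.

Let $V$ be a maximal set such that $\rho(u,v)\ge\min(r_u,r_v)$ for distinct $u,v\in V$. It is finite, and the balls $U(u,r_u)$ cover $X$. Choose $(2/r_u)$-Lipschitz functions $\chi_u\in\mathcal L$ with $1_{U(u,r_u)}\le\chi_u\le1_{U(u,2r_u)}$, and put $\varphi_u=\chi_u/\sum_v\chi_v$. If $U(u,2r_u)$ meets $U(x,r(x))$, then $r_u$ is comparable to $r(x)$. By doubling there are at most $C$ such points $u\in V$. This gives (\ref{lip}) for $\rho(x,y)<r(x)$, and the other case is trivial. It also gives $\mu(U(u,r_u))\le Cm_u$. Now (\ref{light}) follows from (i) and doubling.
\end{proof}

The next lemma solves a finite version of the problem.

\begin{lemma}\label{finite}
There are absolute constants $\eta_0>0$ and $C$ with the following property. Let $m$ be a strictly positive probability measure on a finite metric space $V$, let $k\ge3$ and $0<\eta\le\eta_0$. Let $F\in\Pi(m,m)$ satisfy $F(u,u)\ge(1-\eta)m_u$ for all $u$. Let $L^0$ be a measure on $k$-loops admissible for $m$, and let $\Theta^0$ be a nonnegative measure on triangles with load at most $\eta m$. Suppose that
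\begin{equation}\label{balance}
F+L^0_2+\partial\Theta^0\equiv0.
\end{equation}
Then $F$ has a scheme $u_0,\dots,u_k$ such that
$$
\sum_i\E\rho(u_{i-1},u_i)^2\le(1+C\eta)\CC(L^0)+C\,\CC(F)+C\,\CC(\Theta^0).
$$
Moreover, given $(u_0,u_k)$, the conditional distribution of $u_1$ depends only on $u_0$, and that of $u_{k-1}$ depends only on $u_k$.
\end{lemma}

\begin{proof}
Assume that $\eta\le1/20$. Let $\mathcal K$ be the compact convex set of nonnegative measures on triangles (possibly degenerate) with load at most $10\eta m$. Take $\Theta\in\mathcal K$. For every triangle $(u,v,w)$ add to $L^0$ the three loops
$$
(u,v,w,u,\dots,u),\qquad(v,u,v,v,\dots,v),\qquad(w,w,u,w,\dots,w),
$$
each with mass $\Theta(u,v,w)$. Their first steps form a symmetric measure, and so do their third steps. Their second steps are the three sides of the triangle. The distribution of the initial point is now at most $m/2+10\eta m\le m$. We add constant loops to make it equal to $m$. The resulting probability measure $L$ satisfies
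$$
L_i\equiv0\ \ (i\ne2),\qquad L_2\equiv L_2^0+\partial\Theta,\qquad\CC(L)\le\CC(L^0)+3\CC(\Theta),
$$
and each vertex has distribution $m$ under $L$. Let $L^u$ be the conditional measure of $L$ given the initial point $u$.

Draw $(u,v)$ from $F$. If $u=v$, follow a loop $\omega$ drawn from $L^u$. If $u\ne v$, draw independent loops $\omega$ from $L^u$ and $\omega'$ from $L^v$, and follow the path $(\omega_0,\omega_1,\omega'_2,\dots,\omega'_k)$. The resulting path has the conditional distributions required in the lemma. For $i\ne2$ its $i$-th step has distribution $L_i$. On the event $\{u\ne v\}$ the loops $\omega$ and $\omega'$ have the same distribution, namely
\begin{equation}\label{cross}
\sum_w(m_w-F(w,w))L^w\le\eta L.
\end{equation}

It remains to make the second step symmetric. Write $p=\omega_1$, $q=\omega_2$, $q'=\omega_2'$, and let $[p,q]$ be the unit mass at $(p,q)$. The second step has distribution $L_2+\E\,1_{u\ne v}([p,q']-[p,q])$. We have
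$$
[p,q']-[p,q]\equiv[u,v]+[v,q']-[u,q]-\partial\bigl\{(p,v,q')+(p,u,v)+(p,q,u)\bigr\}.
$$
Let $\Phi(\Theta)$ be the expectation, on the event $\{u\ne v\}$, of the sum of the three triangles in braces. The terms $[v,q']$ and $[u,q]$ cancel in expectation by (\ref{cross}). So the distribution of the second step is equivalent to
$$
L_2^0+\partial\Theta+F-\partial\Phi(\Theta).
$$
By (\ref{cross}) the load of $\Phi(\Theta)$ is at most $9\eta m$. Therefore the continuous mapping $\Theta\mapsto\Theta^0+\Phi(\Theta)$ takes $\mathcal K$ into itself, and by Brouwer's theorem it has a fixed point. For this $\Theta$ the second step is symmetric by (\ref{balance}).

Finally, by (\ref{cross}) and the triangle inequality, both $\CC(\Phi(\Theta))$ and $\E\,1_{u\ne v}\rho(p,q')^2$ are at most $C\,\CC(F)+C\eta\,\CC(L)$. The first bound gives
$$
\CC(L)\le\CC(L^0)+3\CC(\Theta^0)+C\,\CC(F)+C\eta\,\CC(L).
$$
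For small $\eta_0$ the last term can be moved to the left. The second bound then gives the required estimate.
\end{proof}

\begin{theorem}\label{constr}
Let $\mu$ be doubling with constant $D$, let $k\ge3$ and $\delta>0$. For every $\gamma\in\Pi(\mu,\mu)$ and every measure $\Lambda$ on $k$-loops admissible for $\mu$ we have
$$
B_k(\gamma)\le(1+\delta)\sqrt{k\,\CC(\Lambda)}+C(D,k,\delta)\sqrt{W(\gamma)^2+N(\gamma+\Lambda_2)}.
$$
\end{theorem}

\begin{proof}
Put $\beta=\gamma+\Lambda_2$, $W=W(\gamma)$ and $N=N(\beta)$. We may assume that $W>0$ and $N<\infty$. Until the last paragraph of the proof the constants $C$ depend only on $D$.

Step 1. Consider the vector lattice of functions $G$ on $X^3$ with $G=O(\Delta^2)$, with the norm $\sup|G|/\Delta^2$. By the Hahn--Banach theorem it carries a linear functional $T$ of norm $N$ such that $T(\hat a)=\int a\,d\beta$ for all test functions $a$. Its modulus $|T|$ is a positive functional with $|T|(\Delta^2)=N$. By the Riesz theorem the formula
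$$
\int h\,dn=|T|\bigl((h(x)+h(y)+h(z))\Delta^2\bigr)+\int h(x)\rho(x,y)^2\,d\gamma,\qquad h\in C(X),
$$
defines a nonnegative measure $n$ of mass $3N+W^2$. Apply Lemma \ref{scale} to $Mn$, where $M\ge1$ will be chosen later. Then
\begin{equation}\label{small}
n(U(u,3r_u))\le CM^{-1}r_u^2m_u,\qquad \bar r^{\,2}:=\sum_ur_u^2m_u\le CM(W^2+N).
\end{equation}
We call the points of $V$ labels, and we regard $\varphi(x)=(\varphi_u(x))_{u\in V}$ as a probability measure on $V$.

Step 2. We attach labels to the exchange and to the loops. For $u\ne v$ put
$$
K_{xy}(u,v)=[(\varphi_u\wedge\varphi_v)(x,y)]_+,\qquad K_{xy}(u,u)=\sum_w\min\bigl(\varphi_u(x)\varphi_w(y),\varphi_w(x)\varphi_u(y)\bigr).
$$
Then $K_{xy}\in\Pi(\varphi(x),\varphi(y))$, so $F=\int K_{xy}\,d\gamma$ belongs to $\Pi(m,m)$. The sum $\sum_{v\ne u}K_{xy}(u,v)$ vanishes unless $x\in U(u,2r_u)$. In that case it is at most $C\rho(x,y)/r_u$ by (\ref{lip}). The Cauchy inequality and (\ref{small}) give
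\begin{equation}\label{stay}
m_u-F(u,u)\le\frac C{r_u}\sqrt{\mu(U(u,2r_u))\,n(U(u,2r_u))}\le CM^{-1/2}m_u.
\end{equation}
Let $L^0$ be obtained from $\Lambda$ by replacing the vertices $z_0,\dots,z_{k-1}$ by independent labels drawn from $\varphi(z_0),\dots,\varphi(z_{k-1})$ and closing the loop. It is admissible for $m$. A point is at distance at most $2r_u$ from its label $u$, whence
\begin{equation}\label{costs}
\sqrt{\CC(F)}\le W+4\bar r,\qquad\sqrt{\CC(L^0)}\le\sqrt{\CC(\Lambda)}+4\sqrt k\,\bar r.
\end{equation}

Step 3. Let $G_{uvw}(x,y,z)$ be the $3\times3$ determinant of the values of $\varphi_u,\varphi_v,\varphi_w$ at $x,y,z$. Subtracting the values at $x$ from those at $y$ and $z$ and using (\ref{lip}), we obtain
\begin{equation}\label{det}
\sum_{u,v,w}|G_{uvw}|\le C\min\bigl(1,\Delta^2/r(x)^2\bigr).
\end{equation}
The same holds with $r(y)$ or $r(z)$ in place of $r(x)$. The numbers $\theta_{uvw}=T(G_{uvw})$ are alternating in $u,v,w$. Since $\sum_wG_{uvw}=\widehat{\varphi_u\wedge\varphi_v}$, we have
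$$
(F+L^0_2)(u,v)-(F+L^0_2)(v,u)=\int\varphi_u\wedge\varphi_v\,d\beta=\sum_w\theta_{uvw}.
$$
Thus $\Theta^0(u,v,w)=\frac13[-\theta_{uvw}]_+$ satisfies (\ref{balance}).

The function $G_{uvw}$ vanishes unless one of $x,y,z$ lies in $U(u,2r_u)$. Take a continuous $h$ with $1_{U(u,2r_u)}\le h\le1_{U(u,3r_u)}$. By (\ref{det})
$$
\sum_{v,w}|G_{uvw}|\le Cr_u^{-2}(h(x)+h(y)+h(z))\Delta^2.
$$
Applying $|T|$ and (\ref{small}), we see that the load of $\Theta^0$ is at most $CM^{-1}m$. Furthermore, $G_{uvw}(x,y,z)\ne0$ implies $\diam\{u,v,w\}\le C(\Delta+r(x))$. So (\ref{det}) gives $\sum|G_{uvw}|\diam\{u,v,w\}^2\le C\Delta^2$, and therefore $\CC(\Theta^0)\le CN$.

Step 4. Fix $\eta\le\eta_0$ so small that the factor $1+C\eta$ in Lemma \ref{finite} is at most $1+\delta$. By (\ref{stay}) and Step 3, the lemma applies if $M=M(D,\delta)$ is large enough. Draw $(x_0,x_k)$ from $\gamma$, and then $(u_0,u_k)$ from $K_{x_0x_k}$. Next draw $u_1,\dots,u_{k-1}$ from the scheme of the lemma conditioned on $(u_0,u_k)$. Finally, draw the points $x_i$, $0<i<k$, independently from the measures $\mu_{u_i}$, where $\mu_u=\varphi_u\mu/m_u$.

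Given $u_0$, the point $x_0$ has distribution $\mu_{u_0}$, and it is independent of $u_1$ by the last assertion of the lemma. The same is true for $u_k$, $x_k$ and $u_{k-1}$. Hence for every $i=1,\dots,k$ the distribution of $(x_{i-1},x_i)$ is $\E(\mu_{u_{i-1}}\otimes\mu_{u_i})$, which is symmetric. We have obtained a scheme for $\gamma$ of cost at most
$$
\Bigl(k\sum_i\E\rho(u_{i-1},u_i)^2\Bigr)^{1/2}+4k\bar r.
$$
It remains to use the estimate of Lemma \ref{finite}, the bound on $\CC(\Theta^0)$, (\ref{costs}) and (\ref{small}).
\end{proof}

\begin{corollary}\label{three}
If $\mu$ is doubling with constant $D$, then for every $\gamma\in\Pi(\mu,\mu)$
$$
\tfrac18\bigl(W(\gamma)^2+N(\gamma)\bigr)\le B(\gamma)^2\le B_3(\gamma)^2\le C(D)\bigl(W(\gamma)^2+N(\gamma)\bigr).
$$
\end{corollary}

\begin{proof}
For the upper bound take $\Lambda=0$. Now let $|\hat a|\le\Delta^2$. A path with $j\ge2$ steps and length at most $\ell$ has an inner vertex whose two adjacent steps have total length at most $2\ell/(j-1)$. Removing such vertices one by one, we get
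$$
\Bigl|a(x_0,x_k)-\sum_ia(x_{i-1},x_i)\Bigr|\le4\ell^2\sum_{j\ge1}j^{-2}\le7\ell^2.
$$
For a scheme $\E a(x_{i-1},x_i)=0$. Therefore $N(\gamma)\le7B(\gamma)^2$.
\end{proof}

\section{An isoperimetric formula for the cost}

From now on $X\subset\R^d$, $d\ge2$, is a compact convex set with nonempty interior and $\mu$ is the normalized Lebesgue measure on $X$. It is doubling with $D=2^d$. We identify a $2$-form $b$ at a point with an antisymmetric matrix. Its operator norm $\|b\|$ is the maximum of $b(e,e')$ over the set $O$ of orthonormal pairs. For a smooth $1$-form $\alpha$ on $\R^d$ and a finite measure $\beta$ on $X\times X$ put $\|d\alpha\|_\infty=\max_{x\in X}\|d\alpha_x\|$ and
$$
J_\beta(\alpha)=\int\Bigl(\int_{[x,y]}\alpha\Bigr)\beta(dx\,dy),\qquad A(\beta)=\sup\{J_\beta(\alpha):\|d\alpha\|_\infty\le1\},
$$
where $[x,y]$ now denotes the oriented segment. Symmetric measures do not contribute to $J_\beta$.

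Let $\gamma\in\Pi(\mu,\mu)$. Apply the Stokes formula to the triangles $(o,x,y)$ with a fixed $o\in X$. The sides through $o$ cancel after integration against $\gamma$, and we obtain
\begin{equation}\label{cone}
A(\gamma)\le\diam(X)\,W(\gamma).
\end{equation}
By the Hahn--Banach and Riesz theorems there is a nonnegative measure $\nu$ on $X\times O$ of mass $A(\gamma)$ such that
\begin{equation}\label{fill}
J_\gamma(\alpha)=\int d\alpha_x(e,e')\,\nu(dx\,de\,de')\quad\text{for all }\alpha
\end{equation}
(a negative part is removed by interchanging $e$ and $e'$). In this sense $A(\gamma)$ is the least area spanned by the net flow.

\begin{lemma}\label{compare}
For every finite nonnegative measure $\beta$ on $X\times X$ we have $N(\beta)\le2W(\beta)^2+4A(\beta)$. Consequently,
\begin{equation}\label{rough}
B_3(\gamma)^2\le C(d)\bigl(W(\gamma)^2+A(\gamma)\bigr),\qquad\gamma\in\Pi(\mu,\mu).
\end{equation}
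\end{lemma}

\begin{proof}
Let $a=\sum f_j\wedge g_j$ with smooth $f_j,g_j$ and $|\hat a|\le\Delta^2$. Put $\alpha=\sum(f_jdg_j-g_jdf_j)$. By (\ref{hat}), $\hat a(x,x+te,x+te')=\frac12t^2d\alpha_x(e,e')+O(t^3)$. Hence $\|d\alpha\|_\infty\le4$. Bisect the segment $[x,y]$ repeatedly. The sum of the values of $a$ on the pieces tends to $\int_{[x,y]}\alpha$. When $2^j$ pieces are bisected, this sum changes by at most $2^{-j}|x-y|^2$. Thus $|a(x,y)-\int_{[x,y]}\alpha|\le2|x-y|^2$, which proves the first claim. The second follows from Corollary \ref{three}.
\end{proof}

Recall that $\kappa_k=4k\tan(\pi/k)$. These numbers decrease from $\kappa_3=12\sqrt3$ to $\kappa_\infty=4\pi$. We also write $B_\infty=B$.

\begin{theorem}\label{iso}
Let $\mu$ be the normalized Lebesgue measure on a convex body $X\subset\R^d$, $d\ge2$. Let $3\le k\le\infty$ and $\delta>0$. Then for every $\gamma\in\Pi(\mu,\mu)$
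$$
\sqrt{\kappa_kA(\gamma)}-7W(\gamma)\le B_k(\gamma)\le(1+\delta)\sqrt{\kappa_kA(\gamma)}+C(X,k,\delta)\,W(\gamma).
$$
\end{theorem}

\begin{proof}
The case $k=\infty$ follows from the others, so let $k<\infty$. Write $A=A(\gamma)$ and $W=W(\gamma)$.

We begin with the lower bound. Consider a path $x_0,\dots,x_k$ of length $\ell$, and let $s=|x_0-x_k|$. Its {\it fan} consists of the triangles $(x_0,x_{i-1},x_i)$; denote their total area by $\Sigma$. Unfold the fan into the plane so that all triangles are positively oriented. This gives a closed plane polygon with the same side lengths and signed area $\Sigma$. The signed area of any closed plane $j$-gon of perimeter $P$ is at most $P^2/\kappa_j$ (see \cite{Bl}). We apply this to the whole fan, and also to the fan without its last triangle, whose area is at most $\ell s/2$. Since $\kappa_k<24$, we obtain
\begin{equation}\label{fan}
4\pi\Sigma\le(\ell+s)^2,\qquad\kappa_k\Sigma\le(\ell+s)^2+12\ell s\le(\ell+7s)^2.
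\end{equation}
For a scheme the integral of $\alpha$ along the path has zero mean. By the Stokes formula $A\le\E\Sigma$, and so $\sqrt{\kappa_kA}\le\|\ell\|_2+7W$.

For the upper bound we spread the measure $\nu$ from (\ref{fill}) over small regular polygons and apply Theorem \ref{constr}. Below the constants $C$ depend only on $X$ and $k$. Let $\tau>0$ be small, and let $M=C_0\tau^{-d-4}$ with a large constant $C_0=C_0(X,k)$. By (\ref{rough}) we may assume that $A>0$. Let $\nu_X$ be the projection of $\nu$ on $X$, and let $R$ be given by Lemma \ref{scale}(i) for $M\nu_X$. Then
\begin{equation}\label{Rnu}
\nu_X(U(x,R(x)))\le CM^{-1}R(x)^{d+2},\qquad\int R^2d\mu\le CMA.
\end{equation}
If $\max R>1$, then $CMA\ge1$, because $R$ is $1$-Lipschitz. In this case $A\le CMA^2\le CMW^2$ by (\ref{cone}), and (\ref{rough}) gives $B_k(\gamma)\le C\sqrt M\,W$, which is enough. So we assume that $R\le1$.

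Step 1. We regularize $\nu$. Extending and mollifying $R$, we find a smooth function $t$ on $\R^d$ with $|\nabla t|\le\tau$ and $\tau R/2\le t\le\tau R$ on $X$. For $z\in X$ the mapping $h_z(x)=x+t(x)(z-x)$ takes $X$ into $X$, and $\|Dh_z-I\|\le C\tau$ on $X$. Let $\|d\alpha\|_\infty\le1$. Applying (\ref{fill}) to $h_z^*\alpha$, we get
$$
\Bigl|J_\gamma(h_z^*\alpha)-\int d\alpha_{h_z(x)}(e,e')\,d\nu\Bigr|\le C\tau A.
$$
The linear homotopy between $[x,y]$ and its image under $h_z$ lies in $X$ and has area at most $C|x-y|(R(x)+|x-y|)$. Its sides $[x,h_z(x)]$ and $[y,h_z(y)]$ cancel after integration, since the marginals of $\gamma$ coincide. Hence
$$
|J_\gamma(\alpha)-J_\gamma(h_z^*\alpha)|\le CW\sqrt{MA}+CW^2\le\tau A+CM\tau^{-1}W^2.
$$
Fix a smooth probability density $g$ with compact support in the interior of $X$. Let $g_x$ be the density of $h_z(x)$ when $z$ has density $g$. Averaging over $z$, we obtain
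\begin{equation}\label{smooth}
\Bigl|J_\gamma(\alpha)-\iint d\alpha_p(e,e')g_x(p)\,dp\,d\nu\Bigr|\le C\tau A+CM\tau^{-1}W^2.
\end{equation}
The density $g_x$ is a copy of $g$ scaled by $t(x)$. If $\tau$ is small and $|q|\le2\tau t(x)$, then its shift $g_x(\cdot-q)$ is supported in $X\cap U(x,Ct(x))$, and
\begin{equation}\label{shift}
g_x\le Ct(x)^{-d},\qquad\|g_x(\cdot-q)-g_x\|_{L^1}\le C\tau.
\end{equation}

Step 2. Given $(x,e,e')$, let $P=(p_0,\dots,p_k)$, $p_0=p_k=0$, be a regular $k$-gon of perimeter $l=\tau t(x)$ in the plane spanned by $e$ and $e'$, oriented opposite to $(e,e')$. Its area is $l^2/\kappa_k$. Define a measure on $k$-loops in $X$ by
$$
\Lambda^0=\iint\frac{\kappa_k}{l^2}\cdot\frac{\delta_{p+P}+\delta_{p-P}}2\,g_x(p)\,dp\,d\nu.
$$
Then $k\,\CC(\Lambda^0)=\kappa_kA$. The polygons $P$ and $-P$ have the same orientation. Therefore the Stokes formula, (\ref{shift}) and (\ref{smooth}) give
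\begin{equation}\label{cancel}
A\Bigl(\gamma+\sum_i\Lambda^0_i\Bigr)\le C\tau A+CM\tau^{-1}W^2.
\end{equation}
The $i$-th side of $p+P$ is the reversed $i$-th side of $(p+p_{i-1}+p_i)-P$. By (\ref{shift}) the measures $D_i=(\Lambda_i^0-(\Lambda_i^0)^T)_+$ thus satisfy
\begin{equation}\label{asym}
D_i\le\Lambda_i^0,\qquad D_i\equiv\Lambda_i^0,\qquad W(D_i)^2\le C\tau A.
\end{equation}

Step 3. We move all the asymmetry to the second round. For $i\ne2$ and a pair $(p,q)$ consider the loop which goes from $p$ to $q$ at step $2$, goes from $q$ to $p$ at step $i$, and rests at the other steps. Add these loops to $\Lambda^0$, with $(p,q)$ distributed according to $D_i$, and denote the result by $\Lambda$. Then
$$
\Lambda_i\equiv0\ \ (i\ne2),\qquad\Lambda_2\equiv\sum_{i=1}^kD_i,\qquad k\,\CC(\Lambda)\le(\kappa_k+C\tau)A.
$$
Lemma \ref{compare}, applied to $\gamma+\sum D_i$, together with (\ref{cancel}) and (\ref{asym}), yields
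$$
N(\gamma+\Lambda_2)\le C\tau A+CM\tau^{-1}W^2.
$$

Let us check that $\Lambda$ is admissible. A point $x$ contributes to the density of a vertex of $\Lambda^0$ at $q$ only if $|x-q|\le C\tau R(x)$. For small $\tau$ this implies that $x\in U(q,R(q))$ and $R(x)\ge R(q)/2$. By (\ref{shift}) and (\ref{Rnu}) this density is at most
$$
C\tau^{-d-4}R(q)^{-d-2}\,\nu_X(U(q,R(q)))\le C/C_0.
$$
Since $D_i\le\Lambda_i^0$, a bound of the same form holds for the initial point of $\Lambda$. So $\Lambda$ is admissible if $C_0$ is large. By Theorem \ref{constr}
$$
B_k(\gamma)\le(1+\delta/2)\sqrt{(\kappa_k+C\tau)A}+C(X,k,\delta)\sqrt{\tau A+M\tau^{-1}W^2}.
$$
The constants here do not depend on $\tau$. Taking $\tau=\tau(X,k,\delta)$ small enough, we obtain the upper bound.
\end{proof}

\begin{corollary}\label{asympt}
For $X$ and $\mu$ as in Theorem \ref{iso}, let $\gamma_n\in\Pi(\mu,\mu)$ satisfy $A(\gamma_n)>0$ and $W(\gamma_n)^2/A(\gamma_n)\to0$. Then
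$$
\frac{B_k(\gamma_n)^2}{A(\gamma_n)}\to4k\tan\frac\pi k\quad(k\ge3),\qquad\frac{B(\gamma_n)^2}{A(\gamma_n)}\to4\pi.
$$
\end{corollary}

The following example shows that the condition $k\ge3$ cannot be dropped, even in the estimates of Corollary \ref{three}.

\begin{example}
{\rm
Let $X$ be the unit disc in $\mathbb C$, and let the participant $x$ send his goods to $e^{i\theta}x$, where $0<\theta<\pi$. Then $W^2=1-\cos\theta$. The net flow is the boundary of the positively oriented triangles $(0,x,e^{i\theta}x)$, so $A=\frac14\sin\theta$. By Corollary \ref{asympt}, as $\theta\to0$ we have
$$
B_k^2\sim k\tan(\pi/k)\,\theta\quad(k\ge3),\qquad B^2\sim\pi\theta,
$$
whereas $W^2\sim\theta^2/2$. For a scheme of two rounds the numbers $\E x_0\bar x_1$ and $\E x_2\bar x_1=e^{i\theta}\E x_0\bar x_1$ are real by symmetry. Hence both vanish, and each round has cost $1$. Such a scheme exists, since $x_1$ can be taken independent of $x_0$. Thus $B_2=2$ for all $\theta\in(0,\pi)$.
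}
\end{example}

\section{The exact limit for a random displacement with a drift}

We now consider exchanges for which $W^2$ and $A$ may be of the same order. For an antisymmetric matrix $b$ with $\|b\|<4\pi$ put
$$
Q(b)=\frac{|b|}4\cot\frac{|b|}4,\qquad|b|=(b^*b)^{1/2},
$$
with the convention $0\cdot\cot0=1$. The value of a $2$-form $b$ on a bivector $\Psi$ is denoted by $b(\Psi)$, so that $b(e\wedge e')=b(e,e')$.

\begin{theorem}\label{limit}
Let $\mu$ be the normalized Lebesgue measure on a convex body $X\subset\R^d$, $d\ge2$. Let $x$ have distribution $\mu$, and let $\xi$ be a square integrable random vector such that $(x,\xi)$ and $(x,-\xi)$ have the same distribution. Let $\Psi$ be an integrable bivector field on $X$. Suppose that the pairs $(x,y_\varepsilon)$ have distributions $\gamma_\varepsilon\in\Pi(\mu,\mu)$ and that, as $\varepsilon\to0$,
\begin{equation}\label{hyp}
\|y_\varepsilon-x-\sqrt\varepsilon\,\xi\|_2=o(\sqrt\varepsilon),\qquad
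\sup_{\|d\alpha\|_\infty\le1}\Bigl|J_{\gamma_\varepsilon}(\alpha)-\varepsilon\int d\alpha(\Psi)\,d\mu\Bigr|=o(\varepsilon).
\end{equation}
Then
\begin{equation}\label{formula}
\lim_{\varepsilon\to0}\frac{B(\gamma_\varepsilon)^2}\varepsilon=\sup_{\|d\alpha\|_\infty<4\pi}\Bigl\{\int d\alpha(\Psi)\,d\mu+\E\langle Q(d\alpha_x)\xi,\xi\rangle\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Denote the right-hand side by $H$. For a curve $\omega\in W^{1,2}([0,1],\R^d)$ with $\omega(0)=0$ put
$$
\mathcal E(\omega)=\int_0^1|\dot\omega|^2\,dt,\qquad\area(\omega)=\frac12\int_0^1\dot\omega\wedge\omega\,dt.
$$
If $d\alpha=b$ is constant, then $b(\area(\omega))$ is the integral of $\alpha$ over the chord of $\omega$ minus its integral over $\omega$. For $\|b\|<4\pi$ and $\zeta\in\R^d$ we have
\begin{equation}\label{action}
\min_{\omega(1)=\zeta}\bigl\{\mathcal E(\omega)-b(\area(\omega))\bigr\}=\langle Q(b)\zeta,\zeta\rangle,
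\end{equation}
and the minimizer is linear in $\zeta$. Indeed, by the Wirtinger inequality this quadratic functional is positive definite on closed curves, so its critical point is the minimum. The problem splits over the kernel and the invariant planes of $b$. In a plane where $|b|=4\vartheta$ the critical curve is a circular arc of angle $2\vartheta$. If its radius is $r$, then its chord is $2r\sin\vartheta$ and the functional equals
$$
4r^2\vartheta^2-4\vartheta r^2(\vartheta-\sin\vartheta\cos\vartheta)=(2r\sin\vartheta)^2\,\vartheta\cot\vartheta.
$$

Step 1. We show that $\liminf B(\gamma_\varepsilon)^2/\varepsilon\ge H$. Take schemes for $\gamma_\varepsilon$ with endpoints $x,y_\varepsilon$ and cost at most $B(\gamma_\varepsilon)+\varepsilon$. By (\ref{rough}) and (\ref{hyp}) their lengths satisfy $\E\ell^2=O(\varepsilon)$. Fix $\alpha$ with $\|d\alpha\|_\infty=4\pi\lambda$, $\lambda<1$. Put $\zeta=y_\varepsilon-x$. Let $I$ be the integral of $\alpha$ over $[x,y_\varepsilon]$ minus its integral along the path. Then $\E I=J_{\gamma_\varepsilon}(\alpha)$. Consider
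$$
Y=\ell^2-I-\langle Q(d\alpha_x)\zeta,\zeta\rangle.
$$
The fan of the path lies within distance $\ell$ of $x$, and by (\ref{fan}) its area is at most $\ell^2$. Replace $d\alpha$ on the fan by $d\alpha_x$, and apply (\ref{action}) to the path run at constant speed. This gives $Y\ge-C\ell^3$. On the other hand, (\ref{fan}) gives
$$
Y\ge\ell^2-\lambda(\ell+|\zeta|)^2-|\zeta|^2\ge-C|\zeta|^2.
$$
Here $C$ depends on $\alpha$. So for every $\tau>0$
$$
\E Y\ge-C\tau\,\E\ell^2-C\,\E\,1_{\ell>\tau}|\zeta|^2.
$$
The last term is $o(\varepsilon)$, because $\zeta/\sqrt\varepsilon\to\xi$ in $L^2$ and the probability of $\{\ell>\tau\}$ tends to zero. Hence $\liminf\E Y/\varepsilon\ge0$. By (\ref{hyp}) this proves the claim.

Step 2. Let $\Omega$ be the class of random curves $\omega$ with $\omega(0)=0$, $\omega(1)=\xi$ and $\E\mathcal E(\omega)<\infty$, such that $(x,\omega)$ and $(x,-\omega)$ have the same distribution. Put $\Psi_\omega=\E(\area(\omega)\,|\,x)$. Let $Z$ be the space of integrable bivector fields annihilated by all forms $d\alpha$. For an integrable bivector field $\Phi$ define
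$$
v(\Phi)=\inf\{\E\mathcal E(\omega):\omega\in\Omega,\ \Psi_\omega-\Phi\in Z\}.
$$
We show that $v(\Psi)\le H$.

The function $v$ is convex, since we can take mixtures. Let $c_x$ be a closed curve depending on $x$. For the curve $t\xi\pm c_x(t)$ with an independent random sign we have $\Psi_\omega=\area(c_x)$ and $\E\mathcal E(\omega)=\E|\xi|^2+\E\mathcal E(c_x)$. Composing $c_x$ of circles in the coordinate planes, we get $0\le v(\Phi)\le\E|\xi|^2+C\|\Phi\|_{L^1}$. Hence $v$ is continuous on $L^1$ and has a subgradient at $\Psi$, which is a bounded measurable $2$-form $b$. This implies that
$$
G(b):=\int b(\Psi)\,d\mu+\inf_{\omega\in\Omega}\E\bigl\{\mathcal E(\omega)-b_x(\area(\omega))\bigr\}\ge v(\Psi).
$$
Since $v$ is invariant under shifts by $Z$, the form $b$ annihilates $Z$. The space $Z$ contains the divergences of smooth $3$-vector fields compactly supported in the interior of $X$. Therefore $db=0$ there in the sense of distributions. Moreover, $\|b_x\|\le4\pi$ almost everywhere. Otherwise $b_x(e,e')>4\pi$ on a set of positive measure for some fixed $(e,e')\in O$, and large circles $c_x$ in this plane would give $G(b)=-\infty$.

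The function $G$ is concave and $G(0)\ge0$, so $G(\lambda b)\ge\lambda v(\Psi)$ for $0<\lambda<1$. The minimizers in (\ref{action}) for $\lambda b_x$ and $\xi$ form an element of $\Omega$. Hence
$$
\int\lambda b(\Psi)\,d\mu+\E\langle Q(\lambda b_x)\xi,\xi\rangle=G(\lambda b)\ge\lambda v(\Psi).
$$
Dilate $\lambda b$ about an interior point of $X$ and mollify it. We obtain smooth closed forms on convex neighborhoods of $X$, of norm at most $4\pi\lambda$, which converge to $\lambda b$ in measure. They are exact by the Poincar\'e lemma. By dominated convergence $H\ge\lambda v(\Psi)$, and we let $\lambda\to1$.

Step 3. It remains to prove that $\limsup B(\gamma_\varepsilon)^2/\varepsilon\le\E\mathcal E(\omega)$ for every $\omega\in\Omega$ with $\Psi_\omega-\Psi\in Z$. Fix $\delta\in(0,1)$. We first find a polygonal curve $\omega'$ with bounded random steps $e=(e_1,\dots,e_k)$ such that
\begin{equation}\label{approx}
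\sum_i\|e_i\|_2\le\sqrt{\E\mathcal E(\omega)}+\delta,\qquad\|\omega'(1)-\xi\|_2\le\delta,\qquad\|\Psi_{\omega'}-\Psi_\omega\|_{L^1}\le\delta.
\end{equation}
In addition, the conditional distribution of $e$ given $x$ will be centrally symmetric and constant on each of finitely many disjoint cubes in $X$, and $e=0$ outside these cubes.

To do this, interpolate $\omega$ at the times $i/k$ with a large $k$. The conditional distribution of the steps is a measurable function of $x$ with values in the space of centrally symmetric measures on $\R^{dk}$ with finite second moment. This space is separable in the quadratic Kantorovich metric. So the function can be approximated in mean square by step functions of the required kind with compactly supported values. Coupling the conditional distributions optimally, we change the steps by an arbitrarily small amount in $L^2$. The three quantities on the left in (\ref{approx}) are continuous under such changes.

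For each of the cubes $K$ and each $i$, consider the mapping of $K\times\R^{dk}$ given by
$$
(z,e)\mapsto(z+\sqrt\varepsilon\,e_i,-e)\ \text{ if }z+\sqrt\varepsilon\,e_i\in K,\qquad(z,e)\mapsto(z,e)\ \text{ otherwise.}
$$
It is an involution, and it preserves the distribution of $(x,e)$ restricted to $K$. Start from $(x,e)$. In the $i$-th round apply this involution and then change the sign of $e$. Points outside the cubes do not move. The successive positions $z_0=x,z_1,\dots,z_k$ form a scheme of cost at most $\sqrt\varepsilon\sum\|e_i\|_2$. Its path is $x+\sqrt\varepsilon\,\omega'$, unless $x$ is within distance $O(\sqrt\varepsilon)$ of the boundary of its cube.

Let $\beta$ and $\beta'$ be the distributions of $(x,z_k)$ and $(z_k,y_\varepsilon)$. Both belong to $\Pi(\mu,\mu)$. By (\ref{hyp}) and (\ref{approx}), $W(\beta')\le(\delta+o(1))\sqrt\varepsilon$. Let $\|d\alpha\|_\infty\le1$. The number $J_\beta(\alpha)$ is the mean integral of $d\alpha$ over the fan of the path, oriented so that its boundary is the chord minus the path. The boundary layers contribute $O(\varepsilon^{3/2})$. For the other points $x\in K$ and a fixed $e$, the fans are translates of one surface of area $O(\varepsilon)$ and diameter $O(\sqrt\varepsilon)$. Integrating first over $x$, we obtain
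$$
J_\beta(\alpha)=\varepsilon\int d\alpha(\Psi_{\omega'})\,d\mu+O(\varepsilon^{3/2})
$$
uniformly in $\alpha$. The Stokes formula for the triangle $(x,z_k,y_\varepsilon)$ gives
$$
|J_{\gamma_\varepsilon}(\alpha)-J_\beta(\alpha)-J_{\beta'}(\alpha)|\le W(\gamma_\varepsilon)W(\beta').
$$
Since $\Psi_\omega-\Psi\in Z$, it follows from (\ref{hyp}) and (\ref{approx}) that $A(\beta')\le(C\delta+o(1))\varepsilon$, where $C$ depends only on $d$ and $\|\xi\|_2$. By (\ref{rough}), for small $\varepsilon$ the exchange $\beta'$ has a scheme of cost at most $C\sqrt{\delta\varepsilon}$. We glue it to the previous scheme along the pair $(z_k,y_\varepsilon)$. Thus
$$
\limsup_{\varepsilon\to0}B(\gamma_\varepsilon)/\sqrt\varepsilon\le\sqrt{\E\mathcal E(\omega)}+\delta+C\sqrt\delta.
$$
Letting $\delta\to0$ completes the proof.
\end{proof}

In the plane the supremum in (\ref{formula}) can be computed pointwise. Let $d_{\mathbb H}(\sigma,\psi)$ be the least length of a plane curve whose chord has length $\sigma$ and which encloses, together with this chord, the signed area $\psi$. This is the Carnot--Carath\'eodory distance from the origin in the Heisenberg group. By (\ref{action}), with equality on circular arcs,
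$$
d_{\mathbb H}(\sigma,\psi)^2=\sup_{|\vartheta|<\pi}\bigl(\sigma^2\vartheta\cot\vartheta+4\vartheta\psi\bigr).
$$

\begin{corollary}
Under the assumptions of Theorem \ref{limit} let $d=2$, $\Psi=\psi\,\partial_1\wedge\partial_2$ and $\sigma(x)^2=\E(|\xi|^2\,|\,x)$. Then
$$
\lim_{\varepsilon\to0}\frac{B(\gamma_\varepsilon)^2}\varepsilon=\int_Xd_{\mathbb H}(\sigma(x),\psi(x))^2\,\mu(dx).
$$
\end{corollary}

\begin{proof}
Every smooth $2$-form in the plane is exact. So the right-hand side of (\ref{formula}) is the supremum of $\int(\sigma^2\vartheta\cot\vartheta+4\vartheta\psi)\,d\mu$ over smooth functions $\vartheta$ with $\max_X|\vartheta|<\pi$. Under a restriction $|\vartheta|\le\vartheta_0<\pi$ we may replace smooth functions by measurable ones and maximize pointwise. It remains to let $\vartheta_0\to\pi$ and use monotone convergence.
\end{proof}

\begin{example}
{\rm
Let $\Psi$ be smooth with compact support in the interior of $X$. Define a vector field $u$ by $\int\alpha(u)\,d\mu=\int d\alpha(\Psi)\,d\mu$. It is divergence free; in the plane $\psi$ is its stream function. Let $T_\varepsilon$ be the flow of $u$, and let $\xi$ be a centered Gaussian vector independent of $x$. Put $x'=x+\sqrt\varepsilon\,\xi$ if this point lies in $X$, and $x'=x$ otherwise. Let $y_\varepsilon=T_\varepsilon x'$.

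The pair $(x,x')$ has a symmetric distribution. The triangles $(x,x',y_\varepsilon)$ have mean area $O(\varepsilon^{3/2})$. The orbit from $x'$ to $y_\varepsilon$ and its chord bound a surface of area $O(\varepsilon^2)$, and the mean integral of $\alpha$ along this orbit is $\varepsilon\int\alpha(u)\,d\mu$. Therefore (\ref{hyp}) holds, and the limiting cost of this exchange is given by (\ref{formula}).
}
\end{example}

\end{document}
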